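# Schedule-Free Stability Bounds for Simulated Annealing and Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound how strongly the output of annealed training depends on a single example. Suppose the objective takes values in $[0,1]$ and one example changes it by at most $1/n$. We prove that simulated annealing up to inverse temperature $\beta$ is stable and differentially private with parameter $\tilde O(\beta^{3/2}/n)$. This holds for every cooling schedule, number of steps and dimension, without convexity, gradient bounds or mixing, and it is optimal up to logarithmic factors. The result follows from a perturbation theorem for time-varying reversible Markov chains. Finally, we apply it to joint Wasserstein alignment in Multi-source Domain Adaptation (MDA). The resulting generalization bound allows learned domain weights and does not grow with the number of steps per epoch.

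## 1 INTRODUCTION

Multi-source domain adaptation learns a predictor for a target distribution from several related sources. Chen and Marchand (2023) do so by aligning the target with a weighted mixture of the sources in Wasserstein distance. They bound the generalization gap through the mutual information between the parameters and the data, and then bound this information by a sum of squared gradient norms. Each update adds a term to the sum, and the terms become larger as the noise is lowered. This leaves a basic question: does the dependence on the data really accumulate during training?

Three features of their method put it outside the available time-uniform analyses. The noise follows a schedule. Training alternates between the model and the domain weights. Moreover, the objective contains empirical Wasserstein distances, so replacing one example changes its value only slightly but can change the optimal coupling, and hence the gradient, everywhere. We therefore need a theory of **time-varying** stochastic optimization that uses only the **values** of the objective.

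We develop this theory for algorithms whose individual steps are reversible. They include simulated annealing and, as a limit, annealed Langevin dynamics. Our contributions are the following.

**A Perturbation Bound for Time-Varying Chains** We show that relative perturbations of size $\eta$ change the final law by $\tilde O(\eta\sqrt H)$. Here $H$ measures how far the chain starts from equilibrium and how much its transition rule varies. Neither the running time nor a spectral gap appears.

**Privacy under Every Cooling Schedule** It follows that simulated annealing is differentially private for $\beta$ up to $n^{2/3}$, apart from logarithms, whether or not it converges. A lower bound shows that the exponent is optimal.

**Generalization of Annealed Alignment** For MDA, the temperature and the number of epochs replace the accumulated gradient norms. With these two fixed, the gap is of order $1/m$ in the sample size $m$, rather than $1/\sqrt m$.

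## 2 RELATED WORK

**Information-Theoretic Bounds for Noisy Training** Xu and Raginsky (2017) bound generalization by mutual information. Pensia et al. (2018) estimate this information step by step, which is the technique of Chen and Marchand (2023). Li et al. (2020) obtain a time-uniform $O(1/n)$ bound for Langevin dynamics, with a factor exponential in $\beta$. The closest result is that of Harel et al. (2025), who prove an $O(\sqrt{\beta/n})$ generalization bound for time-invariant Markov training. It requires neither gradient bounds nor mixing, but it does not compare the outputs on neighboring datasets. Our bound makes that comparison and permits any schedule. Up to logarithms, it is smaller when $\beta\ll\sqrt n$.

**Privacy of Markov Chains** An exact Gibbs sample is private (McSherry and Talwar, 2007). Time-uniform guarantees for noisy gradient descent are known under convexity (Chourasia et al., 2021; Altschuler and Talwar, 2022). Bertazzi et al. (2025) treat general chains under a convergence assumption, and non-convex Langevin algorithms under gradient conditions with a strongly convex regularizer. Classical perturbation bounds likewise depend on a rate of ergodicity (Mitrophanov, 2005). For annealing, this rate can be exponentially small in $\beta$.

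**Origins of the Techniques** Bounding a response by entropy production is an idea from stochastic thermodynamics (Dechant and Sasa, 2020; Ptaszyński et al., 2024), and Lemma B.1 is a version of it. Lemma B.4 combines the Ritt resolvent condition with the freezing of coefficients used by Kato and Tanabe (1962). The main new steps are the composition result in Lemma B.3 and its use at two scales to handle arbitrary schedules.

## 3 PROBLEM SETUP

**Basic Notations** The state space $\Omega$ is standard Borel. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\vee y=\max\{x,y\}$. Total variation distance is denoted by $\mathrm{TV}$. For finite measures, let
$$\operatorname{dist}(\pi,\pi')=\inf\{r\ge0: e^{-r}\pi\le\pi'\le e^r\pi\}.$$

**Reversible Steps** A *network* $(\pi,c)$ consists of a finite measure $\pi$ on $\Omega$, the *masses*, and a symmetric measure $c$ on pairs of distinct states, the *conductances*. We require it to be *lazy*: $c(A\times\Omega)\le\pi(A)/2$ for all $A$. Its kernel satisfies $\pi(dx)P(x,dy)=c(dx,dy)$ for $x\ne y$ and otherwise stays in place. Every lazy reversible kernel has this form. A *schedule* is a sequence of networks $(\pi_k,c_k)_{k\le K}$, and its *variation* is
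$$\mathrm{Var}=\sum_{k<K}\Big[\operatorname{dist}(\pi_k,\pi_{k+1})+\min\{1,\operatorname{dist}(c_k,c_{k+1})\}\Big].$$

**Simulated Annealing** Fix a probability measure $\nu$, proposal kernels $Q_k$ that are reversible for $\nu$, and inverse temperatures $\beta_k\ge0$. None of these depends on the data. Given $F:\Omega\to[0,1]$, draw $W_0\sim\nu$. At step $k$, propose $y\sim Q_k(W_{k-1},\cdot)$ and accept it with probability
$$\tfrac12\min\{1,e^{-\beta_k(F(y)-F(W_{k-1}))}\}.$$
The output is $W=W_K$. An *epoch* is a maximal run of steps with the same proposal. A *cooling schedule* is any nondecreasing sequence $(\beta_k)$.

**Alignment Objective** We use the model of Chen and Marchand (2023). The data are independent samples of size $m_i$ from the sources $\mathcal S_i$, $i\le N$, together with $m_t$ labeled and $m_t'$ unlabeled examples from the target $\mathcal T$. A state $w=(u,v,\alpha)$ specifies a representation $g(u,\cdot)$, a predictor $h(v,\cdot)$ and weights $\alpha$ in a subset $\mathcal A$ of the simplex. For $\tau,\omega\in[0,1]$, the objective is
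$$\hat R(w)=\tau(1-\omega)\hat R_{\mathcal T}+\tau\omega\big[\hat R_{\mathcal S^\alpha}+\hat{\mathbf W}_1(\tilde{\mathcal T}_u,\tilde{\mathcal S}^\alpha_u)\big]+(1-\tau)\hat{\mathbf W}_1(\tilde{\mathcal T}_{u,v},\tilde{\mathcal S}^\alpha_u).$$
Here $\mathcal S^\alpha=\sum_i\alpha_i\mathcal S_i$. A tilde denotes the joint law of representation and label, and $\tilde{\mathcal T}_{u,v}$ uses predicted labels. A hat means that a risk or distance is evaluated on the empirical measures.

**Assumption 1.** The representation and label spaces are Polish. The representation is Lipschitz and the predictor is $L$-Lipschitz in its input. The loss $\ell$ is a metric that is $M$-Lipschitz in its first argument. The transport cost $\ell(y,y')+LM\rho(\tilde x,\tilde x')$, where $\rho$ is the metric on representations, is at most $1$.

## 4 TIME-VARYING REVERSIBLE CHAINS

### 4.1 Perturbation Bound

**Theorem 4.1.** *Let two schedules $(\pi_k,c_k)$ and $(\pi'_k,c'_k)$ satisfy $\operatorname{dist}(\pi_k,\pi_k')\le\eta$ and $\operatorname{dist}(c_k,c_k')\le\eta$ for all $k\le K$. Put*
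$$a_k=\frac1\eta\log\frac{d\pi_k'}{d\pi_k},\qquad V=\mathrm{Var}+\mathrm{Var}'+\sum_{k<K}\|a_{k+1}-a_k\|_\infty .$$
*Start both chains from a law $\mu$ with $\mu\le e^B\pi_1/\pi_1(\Omega)$ and $\mu\le e^B\pi'_1/\pi'_1(\Omega)$, and let $H=1+B+V$. Then, for every event $A$ and $\delta\in(0,1]$, their final laws satisfy*
$$\left|\log\frac{\mu_K'(A)\vee\delta}{\mu_K(A)\vee\delta}\right|\lesssim\eta\sqrt H\log^7\frac{eH}{\delta},\qquad \mathrm{TV}(\mu_K,\mu_K')\lesssim\eta\sqrt H\log^7(eH).$$

The proof is in Appendix C. The factor $\sqrt V$ is necessary. To see this, start uniformly on $\{0,1\}^r$ and equilibrate coordinate $j$ during the $j$-th of $r$ periods. Use uniform masses in one schedule, and multiply them by $e^{-\eta x_j}$ in the other. For $\eta\le1$ we have $H\lesssim r$, while the final laws differ by order $\min\{1,\eta\sqrt r\}$.

### 4.2 Outline of the Proof

Perturbations of the conductances are controlled by entropy production. Perturbations of the masses act as state-dependent changes of speed. For a constant schedule, we handle these by summation by parts, using the fact that all the steps commute. This argument is unavailable when the schedule varies.

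We first show that $J$ consecutive blocks cost a factor $\sqrt J$, with a single entropy budget shared among them. Ordinary privacy composition cannot give this, since conditioning on an intermediate state destroys the warm start.

Next, we approximate a schedule of small variation by a piecewise constant one. The approximation error is holomorphic in the perturbation parameter, so we can also bound its derivative. Consequently, such a schedule behaves like a single block, however many steps it contains. A general schedule splits into $O(1+V)$ of these blocks, and a second composition completes the proof.

## 5 SIMULATED ANNEALING

### 5.1 Privacy Bound

**Theorem 5.1.** *Let $\beta\ge1$ and $0\le\beta_k\le\beta$. Suppose there are $J$ epochs, and put $H=\beta+\sum_k|\beta_{k+1}-\beta_k|+J$. Let $W,W'$ be the outputs of annealing on objectives with $\|F-F'\|_\infty\le s$. For every event $A$ and $\delta\in(0,1]$,*
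$$\Pr(W'\in A)\le e^{\varepsilon}\big(\Pr(W\in A)+\delta\big),\qquad \varepsilon=Cs\beta\sqrt H\log^7\frac{eH}\delta,$$
*and $\mathrm{TV}(W,W')\le Cs\beta\sqrt H\log^7(eH)$, where $C$ is absolute.*

*The same bounds hold at every time for the annealed Langevin diffusion*
$$dW_t=-\big(\lambda W_t+\beta_t\nabla F(W_t)\big)dt+\sqrt2\,dB_t,\qquad W_0\sim\mathcal N(0,\lambda^{-1}I),$$
*with $\lambda>0$ and Lipschitz $F,F'$ taking values in $[0,1]$. In this case $J=1$, and the sum in $H$ is replaced by the total variation of $t\mapsto\beta_t$.*

See Appendix D.1 for the proof. For a cooling schedule with one proposal, $H\le2\beta+1$. If $F$ is the average of a $[0,1]$-valued loss over $n$ examples, annealing is therefore $(\varepsilon,e^\varepsilon\delta)$-differentially private with $\varepsilon=\tilde O(\beta^{3/2}/n)$. Allowing $r$ reheatings multiplies the bound by $\tilde O(\sqrt{1+r})$.

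### 5.2 Lower Bound

**Theorem 5.2.** *For all $\beta\ge2$ and $n\ge1$, there are a loss with values in $[0,1]$, an annealing algorithm with one proposal and $\beta_k\equiv\beta$, and two datasets of size $n$ differing in one example, such that*
$$\mathrm{TV}(W,W')\gtrsim\min\{1,\beta^{3/2}/n\}.$$

The construction is in Appendix D.2. Thus, up to logarithms, the worst case over all cooling schedules is already attained by a constant one.

## 6 ANNEALED MDA

We run annealing on $F=\hat R/2$. A proposal may change the model, the weights or both, so alternating optimization is included. Let $\bar\alpha_i=\sup_{\alpha\in\mathcal A}\alpha_i$ and
$$\sigma^2=\sum_{i=1}^N\frac{\bar\alpha_i^2}{m_i}+\frac{\tau^2}{m_t}+\frac{(1-\tau)^2}{m_t'}.$$
Let $R^\circ(w)=R^*+R^*_{rep}(u,v)$ be the sum of the ideal joint error and the joint approximation error of Chen and Marchand (2023), at the weights $\alpha$. This term concerns pseudo labels and drops out when $\tau=1$.

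**Theorem 6.1.** *Suppose Assumption 1 holds. For every cooling schedule bounded by $\beta\ge1$, with $J$ epochs of arbitrary lengths and $H=\beta+J$,*
$$\mathbb E R_{\mathcal T}(W)\le\mathbb E\hat R(W)+(1-\tau)\mathbb ER^\circ(W)+\min\Big\{\sigma\sqrt{2\beta},\ C\sigma^2\beta\sqrt H\log^7(eH)\Big\}.$$

**Discussion** The first term of the minimum adapts the argument of Harel et al. (2025). The second comes from Theorem 4.1 and is quadratic in $\sigma$. For comparison, the gradient-norm bound of Chen and Marchand (2023) is stated for fixed weights, scales as the inverse square root of the sample sizes, and grows with every update. If we cap the weights at $\kappa/N$ and all $m_i=m$, the source part of $\sigma^2$ is at most $\kappa^2/(Nm)$. Hence learning the weights preserves the benefit of pooling the sources. The proof is in Appendix E.

## 7 DISCUSSION AND CONCLUSION

**Limitation** Our results concern the final state and a temperature schedule chosen independently of the data. They require exact evaluation of the objective, so they do not cover mini-batch Langevin updates with a fixed step size, or a critic trained simultaneously by gradient reversal. They give no guarantee on the training error. Theorem 5.2 shows optimality for stability, and we do not claim it for the generalization gap. We have not optimized the logarithmic factors and do not know whether any is necessary.

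In summary, the influence of one example on annealed training is governed by the temperature and by the total change in the training rule. The time spent following that rule carries no further cost.

## A DEFINITIONS

In Appendices A and B, $\Omega$ is finite and all masses are positive. We write $\mu\varphi=\sum_x\mu(x)\varphi(x)$ and $\langle f,\varphi\rangle_\pi=\pi(f\varphi)$. We also use *weakly lazy* networks, for which $\sum_yc(x,y)\le\frac34\pi(x)$. By Hölder's inequality, geometric interpolation between networks preserves both laziness and weak laziness.

**Definition A.1** (Direction). A direction is a pair $(a,b)$ with $|a|,|b|\le1$ and $b$ symmetric. It defines the curve $(\pi e^{za},ce^{zb})$, whose kernel has derivative
$$\dot P\varphi(x)=\sum_yP(x,y)b(x,y)\big(\varphi(y)-\varphi(x)\big)-a(x)(P\varphi-\varphi)(x)\tag{1}$$
at $z=0$. Given a direction for each step, $\dot T$ denotes the derivative of $T=P_1\cdots P_K$.

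**Definition A.2** (Monotone Normalization). Multiply $(\pi_k,c_k)$ by $\exp\sum_{i<k}\operatorname{dist}(\pi_i,\pi_{i+1})$. The kernels are unchanged, and the new masses satisfy $\pi_kP_k=\pi_k\le\pi_{k+1}$ and $\pi_K\le e^{2\mathrm{Var}}\pi_1$.

**Definition A.3** (Tame Block). A block is a pair of matrices $(T,\dot T)$ with $T$ stochastic and $\dot T1=0$. Let $|A|_\pi=\min\{\pi(A),\pi(A^c)\}$. The block is *$(C_0,p)$-tame for $\pi$* if
$$|\mu\dot T(A)|\le C_0\,\gamma\sqrt d\,\log^p(ed/\gamma)$$
for every nonnegative measure $\mu$ of mass at most one, every set $A$, and all $\gamma\in(0,1]$ and $d$ satisfying
$$\mu T(A)\le\gamma,\qquad d\ge\log(e/\gamma),\qquad\|\mu/\pi\|_\infty|A|_\pi\le e^d.\tag{2}$$
This property is unchanged when $\pi$ is rescaled. Note that $1\le\log(ed/\gamma)\le2d$.

## B TECHNICAL LEMMAS

**Lemma B.1** (Conductances). *Consider a weakly lazy schedule with nondecreasing masses and directions $(0,b_k)$. Let $\mu\le\pi_1$ have mass at most one, and let $0\le\varphi\le1$, $\mu T\varphi\le\gamma\le1$ and $d\ge\log(e/\gamma)$. Assume either (i) $\pi_K\varphi\le e^d$, or (ii) all masses equal $\pi$ and $\pi(1-\varphi)\le e^d$. Then*
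$$|\mu\dot T\varphi|\lesssim\gamma\sqrt{d\log(e/\gamma)}.$$

*Proof.* Put $\mu_k=\mu P_1\cdots P_k$, $f_k=\mu_{k-1}/\pi_k$ and $\varphi_k=P_{k+1}\cdots P_K\varphi$. Reversibility gives $P_kf_k=\mu_k/\pi_k$. By (1) and symmetry, $|\mu\dot T\varphi|\le\sum_k\Gamma_k$, where
$$\Gamma_k=\tfrac12\sum_{x,y}c_k(x,y)\,|f_k(x)-f_k(y)|\,|\varphi_k(x)-\varphi_k(y)|.$$
With $\Phi(t)=t\log t$, define
$$D_k=\langle\varphi_k,P_k\Phi(f_k)-\Phi(P_kf_k)\rangle_{\pi_k},\qquad E_k=\langle f_k,P_k\Phi(\varphi_k)-\Phi(P_k\varphi_k)\rangle_{\pi_k}.$$
The inequality $t\log(t/t')-t+t'\ge(\sqrt t-\sqrt{t'})^2$ shows that the entropy of a function dominates the variance of its square root. Since $P_k(x,x)\ge1/4$, we get
$$E_k\ge\tfrac1{16}\sum_{x,y}c_k(x,y)\big(\sqrt{f_k(x)}+\sqrt{f_k(y)}\big)^2\big(\sqrt{\varphi_k(x)}-\sqrt{\varphi_k(y)}\big)^2 .$$
The same holds for $D_k$ with $f_k$ and $\varphi_k$ exchanged. By Cauchy–Schwarz,
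$$\sum_k\Gamma_k\le8\Big(\sum_kD_k\Big)^{1/2}\Big(\sum_kE_k\Big)^{1/2}.\tag{3}$$

We will use $-\Phi(t)\le t\log(1/t')+t'$ for $t'>0$. The sum of the $E_k$ telescopes:
$$\sum_kE_k=\mu_K\Phi(\varphi)-\mu\Phi(\varphi_0)\le\gamma\log(e/\gamma).$$
Set $\theta=\gamma e^{-d}$. In case (i), write
$$D_k=\mu_{k-1}(\varphi_{k-1}\log f_k)-\mu_k\big(\varphi_k\log(\mu_k/\pi_k)\big).$$
Since $f_1\le1$ and $f_{k+1}\le\mu_k/\pi_k$,
$$\sum_kD_k\le-\pi_K\big(\varphi\,\Phi(\mu_K/\pi_K)\big)\le\gamma\log(1/\theta)+\theta e^d\le2\gamma d.$$

In case (ii), apply (3) with $f_k+\theta$ in place of $f_k$, which leaves $\Gamma_k$ unchanged. Since $-\Phi(t)\le1-t$, the sum of the $E_k$ increases by
$$\theta\big(\pi\Phi(\varphi)-\pi\Phi(\varphi_0)\big)\le\theta\pi(1-\varphi_0)\le\gamma.$$
In $D_k$ we may replace $\Phi(t+\theta)$ by $\Phi_\theta(t)=(t+\theta)\log(1+t/\theta)-t$, because the difference is affine. On $[0,1]$ we have $0\le\Phi_\theta(t)\le t\log(1+1/\theta)$. Telescoping gives $\sum_kD_k\le\langle\varphi_0,\Phi_\theta(f_1)\rangle_\pi\le2\gamma d$. In both cases, (3) finishes the proof. ∎

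**Lemma B.2** (Constant Schedule). *For a fixed weakly lazy network and a fixed direction, the block with $T=P^K$ is $(C,1/2)$-tame for $\pi$, with $C$ absolute.*

*Proof.* Assume (2), and rescale the network so that $f=\mu/\pi$ has maximum one. Put $f_k=P^kf$, $\varphi_k=P^{K-k}1_A$ and $\xi=\gamma\sqrt{d\log(e/\gamma)}$. Lemma B.1 handles the conductance part of (1). It remains to prove
$$\Big|\sum_{k=0}^{K-1}\langle af_k,\varphi_k-\varphi_{k+1}\rangle_\pi\Big|\lesssim\xi.\tag{4}$$

Taking $b\equiv1$ in Lemma B.1 gives
$$|\langle\chi,(P^j-P^{j-1})\psi\rangle_\pi|\lesssim\xi/j\tag{5}$$
whenever $\chi,\psi$ take values in $[0,1]$, $\pi\chi\le1$, $\langle\chi,P^j\psi\rangle_\pi\le\gamma$ and $\min\{\pi\psi,\pi(1-\psi)\}\le e^{O(d)}$.

Let $r=\lfloor K/2\rfloor$, and let $a_\pm$ be the positive and negative parts of $a$. For $k<r$, apply (5) with $\chi=a_\pm f_k$, $\psi=1_A$ and $j=K-k$. These terms of (4) sum to $O(\xi)$.

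For the remaining terms we choose a set $\Omega_0$. If $\pi(A)\le e^d$, take $\Omega_0=\Omega$. Otherwise $\pi(A^c)\le e^d$, and we take $\Omega_0=\{f^*>\gamma e^{-d}\}$, where
$$f^*=f_r\vee f_K\vee\max_{r<k\le K}K|f_k-f_{k-1}|.$$
The spectrum of $P$ lies in $[-1/2,1]$, and $\|f\|_{L^2(\pi)}\le1$. Hence the first and second differences of $f_k$ have $L^2(\pi)$ norms $O(1/k)$ and $O(1/k^2)$. Bounding each first difference by the last one plus the intervening second differences gives $\|f^*\|_{L^2(\pi)}\lesssim1$. Thus $\pi(\Omega_0)\lesssim e^{4d}$ in this case.

Put $\psi_k=\varphi_k-1_{\Omega_0^c}$. By summation by parts, the terms with $k\ge r$ sum to
$$\langle af_r,\psi_r\rangle_\pi-\langle af_K,\psi_K\rangle_\pi+\sum_{k=r+1}^K\langle f_k-f_{k-1},a\psi_k\rangle_\pi .$$
On $\Omega_0$, the boundary terms contribute at most $2\gamma$. The sum contributes $O(\xi)$, by (5) with $\chi=f$, $\psi=a_\pm\varphi_k1_{\Omega_0}$ and $j=k$. On $\Omega_0^c$, we have $f^*\le\gamma e^{-d}$ and $|\psi_k|=1-\varphi_k$, whose integral is at most $e^d$. This part contributes at most $3\gamma$, which proves (4). ∎

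**Lemma B.3** (Composition). *Let $\pi_1\le\dots\le\pi_{J+1}$ and $0\le p\le6$. Suppose that each $(T_j,\dot T_j)$ is $(C_0,p)$-tame for $\pi_j$ and that $\pi_jT_j\le\pi_{j+1}$. Let $T=T_1\cdots T_J$, with $\dot T$ given by the product rule. If $\mu$ has mass at most one and*
$$\mu T(A)\le\gamma\le1,\qquad d\ge J\vee\log(e/\gamma),\qquad\|\mu/\pi_1\|_\infty|A|_{\pi_{J+1}}\le e^d,$$
*then $|\mu\dot T(A)|\lesssim C_0\gamma\sqrt d\,\log^{p+1}(ed/\gamma)$.*

*Proof.* Rescale all masses so that $\|\mu/\pi_1\|_\infty=1$, and set $\Lambda=\log(ed/\gamma)$. Define
$$\mu_j=\mu T_1\cdots T_j,\qquad f_j=\mu_j/\pi_{j+1}\le1,\qquad\varphi_j=T_{j+1}\cdots T_J1_A.$$
Then $\mu\dot T(A)=\sum_j\mu_{j-1}\dot T_j\varphi_j$.

**Step 1 Reduction to Sets.** Since $\dot T_j1=0$, we may replace $\varphi_j(y)$ by $\varphi_j(y)-\varphi_{j-1}(x)$ in the $j$-th term. The layer-cake formula gives
$$\mu_{j-1}\dot T_j\varphi_j=\int_0^1\Big[(\mu_{j-1}1_{\varphi_{j-1}\le t})\dot T_j(\varphi_j>t)-(\mu_{j-1}1_{\varphi_{j-1}>t})\dot T_j(\varphi_j\le t)\Big]dt.\tag{6}$$
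We have $\pi_{j+1}\varphi_j\le\pi_{J+1}(A)$ and $\pi_{j+1}(1-\varphi_j)\le\pi_{J+1}(A^c)$. By Markov's inequality, each of the two terminal sets $A'$ in (6) satisfies
$$|A'|_{\pi_{j+1}}\le e^{d_t},\qquad d_t=d+\log\frac1{\min\{t,1-t\}}.$$
Tameness with parameters $1$ and $d_t$ bounds the integrand by $O(C_0d_t)$. Over all blocks, the values with $\min\{t,1-t\}<e^{-4d}$ therefore contribute $O(C_0d^2e^{-4d})=O(C_0\gamma)$. For the other values, $|A'|_{\pi_{j+1}}\le e^q$ with $q=\lceil5d\rceil$.

**Step 2 Splitting by Density.** Define the levels
$$\lambda_j(x)=\min\{q,\lfloor\log(1/f_j(x))\rfloor\}.$$
For $l<q$, the set $\{\lambda_j=l\}$ has $\pi_{j+1}$-mass at most $e^{l+1}$. The set $\{\lambda_j<q\}$ has mass at most $e^q$. Hence
$$|A'\cap\{\lambda_j=l\}|_{\pi_{j+1}}\le e^{l+1}\qquad(0\le l\le q).$$
Indeed, for $l=q$, either $A'$ has mass at most $e^q$, or the complement of the intersection has mass at most $2e^q$. The same bound holds for $\pi_j\le\pi_{j+1}$.

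Split each term of (6) according to $\lambda_{j-1}(x)=i$ and $\lambda_j(y)=l$. The initial measure of such a piece has density at most $e^{-i}$. Let $G_{il}$ be its transition probability under $T_j$, and put $\gamma_0=\gamma/d^4$. Tameness applies with parameters $G_{il}\vee\gamma_0$ and $(l-i)_++\log(e/\gamma_0)$. It bounds the piece by a constant times
$$C_0\Lambda^p(G_{il}+\gamma_0)\sqrt{\Lambda+(l-i)_+}.$$
There are $O(d^3)$ pieces over all blocks, so the terms containing $\gamma_0$ sum to $O(C_0\Lambda^p\gamma)$.

Let $\mathbb E$ denote integration over paths $X_0,\dots,X_J$ with initial measure $\mu$ and kernels $T_j$. Put
$$Z_j=\varphi_j(X_j)+\gamma,\qquad u_j=\lambda_j(X_j)-\lambda_{j-1}(X_{j-1}).$$
Integrating over $t$ yields
$$|\mu\dot T(A)|\lesssim C_0\Lambda^p\Big(\gamma+\sum_j\mathbb E\big[|Z_j-Z_{j-1}|\sqrt{\Lambda+(u_j)_+}\big]\Big).\tag{7}$$

**Step 3 Summing over Blocks.** The process $Z_j$ is a martingale with values in $[\gamma,2]$ and $\mathbb EZ_j\le2\gamma$. Let $\bar Z_j=Z_j\vee Z_{j-1}$ and $Y_j=(Z_j-Z_{j-1})^2/\bar Z_j$. Taylor's formula for $t\log t$ gives
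$$\sum_j\mathbb EY_j\le2\,\mathbb E[Z_J\log Z_J-Z_0\log Z_0]\le4\gamma\Lambda.\tag{8}$$
Next, $\sum_ju_j\le q$ and $(u_j)_-\le1+f_j(X_j)/f_{j-1}(X_{j-1})$. Since $\pi_jT_j\le\pi_{j+1}$,
$$\mathbb E\Big[Z_j\frac{f_j(X_j)}{f_{j-1}(X_{j-1})}\Big]\le\pi_jT_j\big(f_j(\varphi_j+\gamma)\big)\le2\gamma.$$
The martingale property now gives
$$\sum_j\mathbb E[Z_j(u_j)_+]=\mathbb E\Big[Z_J\sum_ju_j\Big]+\sum_j\mathbb E[Z_j(u_j)_-]\le2\gamma(q+2J).\tag{9}$$
Finally, $\bar Z_j\le2Z_j+4Y_j$ and $(u_j)_+\le q$. Thus (8) and (9) imply
$$\sum_j\mathbb E\big[\bar Z_j(\Lambda+(u_j)_+)\big]\lesssim\gamma d\Lambda.$$
By Cauchy–Schwarz and (8), the sum in (7) is $O(\gamma\sqrt d\,\Lambda)$. ∎

For a lazy schedule with directions $(a_k,0)$, write
$$v_k=\sum_{i<k}\big[\operatorname{dist}(\pi_i,\pi_{i+1})+\operatorname{dist}(c_i,c_{i+1})+\|a_{i+1}-a_i\|_\infty\big].$$
For complex $z$, let $T(z)$ be the product of the matrices $P_k(z)=I-e^{-za_k}(I-P_k)$.

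**Lemma B.4** (Complex Perturbations). *There is an absolute $r_0\in(0,1/8]$ such that $v_K\le r_0$ and $|z|\le r_0$ imply $\|T(z)\|_{L^2(\pi_1)\to L^2(\pi_1)}\lesssim1$.*

*Proof.* Let $\tilde P$ be the matrix defined by $(\pi_1e^a,c_1e^b)$, where $a,b$ are complex, $b$ is symmetric, and $|a|,|b|\le4r_0$. Take a unit vector $\varphi\in L^2(\pi_1)$. By laziness,
$$t=\tfrac12\sum_{x,y}c_1(x,y)|\varphi(x)-\varphi(y)|^2\in[0,1].$$
For $|\zeta|>1$, the Hermitian inner product satisfies
$$\langle e^a(\zeta-\tilde P)\varphi,\varphi\rangle_{\pi_1}=t+\zeta-1+O\big(r_0(t+|\zeta-1|)\big).$$
Since $|t+\zeta-1|\ge t$, we have $t+|\zeta-1|\le3|t+\zeta-1|$. For small $r_0$, it follows that
$$\|(\zeta-\tilde P)^{-1}\|\lesssim|\zeta-1|^{-1}\qquad(|\zeta|>1).$$
This is the Ritt condition. It bounds all powers of an operator in terms of its constant alone (El-Fallah and Ransford, 2002), so $\sup_j\|\tilde P^j\|\lesssim1$. By Cauchy's estimate, $(a,b)\mapsto\tilde P^j$ is Lipschitz on the sup-norm ball of radius $2r_0$, with an absolute constant for all $j$.

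Every $P_k(z)$ comes from this smaller ball. Omit $z$ from the notation and put $U_i=P_i\cdots P_K$. Telescoping gives
$$U_i=P_K^{K-i+1}+\sum_{k=i}^{K-1}\big(P_k^{k-i+1}-P_{k+1}^{k-i+1}\big)U_{k+1}.$$
Hence $\|U_i\|\le C+C\sum_{k\ge i}(v_{k+1}-v_k)\|U_{k+1}\|$. The discrete Grönwall inequality concludes the proof. ∎

**Lemma B.5.** *Let $\psi$ be holomorphic near the dis$c$ $|z|\le r_0$. Suppose $|\psi|\le\xi$ on the real diameter and $|\psi|\le\xi e^D$ on the disc, where $D\ge1$. Then $|\psi'(0)|\lesssim\xi D$.*

*Proof.* In either half-disc, the harmonic measure of the semicircle from $z$ is $O(|z|/r_0)$. The two-constants theorem gives $|\psi(z)|\lesssim\xi$ for $|z|\le r_0/(2D)$. Apply Cauchy's estimate. ∎

**Lemma B.6** (Small Variation). *If $v_K\le r_0$, then $(T(0),T'(0))$ is $(C,11/2)$-tame for $\pi_1$, with $C$ absolute.*

*Proof.* Assume (2). Put $\Lambda=\log(ed/\gamma)$ and $G(z)=\mu T(z)(A)$.

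**Step 1 Piecewise Constant Approximation.** For an integer $J\ge d$, group the steps by the value of $\lfloor Jv_k\rfloor$. Within each group, replace every network and direction by the first one. Let $G_J(z)$ be the corresponding function. There are at most $J$ groups, and the variation does not increase. For real $|z|\le r_0$, the networks are weakly lazy and lie within distance $1/J$ of the original ones. Also, $G_J=G$ for all sufficiently large $J$.

Fix such a $z$ and interpolate geometrically between the approximations $J$ and $2J$. All schedules along this path are constant on at most $2J$ intervals. After monotone normalization, their masses lie between $e^{-1}\pi_1$ and $e\pi_1$. Apply Lemma B.2 to each interval and Lemma B.3 with $3J$ in place of $d$. If $\tilde G$ is the final mass of $A$, then in any direction that is constant on these intervals,
$$|\dot{\tilde G}|\lesssim(\tilde G\vee\gamma)\sqrt J\log^{3/2}(eJ/\gamma).\tag{10}$$

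The interpolation has length $O(1/J)$. Now fix $J=\lceil d\Lambda^2\rceil$ and pass through the approximations $J,2J,4J,\dots$. We have
$$\sum_{i\ge0}(2^iJ)^{-1/2}\log^{3/2}(e2^iJ/\gamma)\lesssim\sqrt{\Lambda/d}\lesssim1.$$
Integrating (10) shows that $\tilde G\vee\gamma$ changes by at most a constant factor along the entire path. Therefore, for real $|z|\le r_0$,
$$G_J(0)\lesssim\gamma,\qquad|G(z)-G_J(z)|\lesssim\sqrt{\Lambda/d}\,\big(G_J(z)\vee\gamma\big).\tag{11}$$
Applying (10) in the variable $z$ gives, with $\kappa=C\sqrt d\,\Lambda^{5/2}$ and $C\ge1$,
$$|G_J'(0)|\lesssim\kappa\gamma,\qquad G_J(z)\vee\gamma\lesssim\gamma e^{\kappa|z|}.\tag{12}$$

**Step 2 Differentiating the Error.** Let $\psi(z)=e^{-\kappa^2z^2}(G(z)-G_J(z))$. By (11) and (12), $|\psi|\lesssim\gamma\sqrt{\Lambda/d}$ on the real diameter.

For complex $|z|\le r_0$, Lemma B.4 applies to both schedules. Use Cauchy–Schwarz with whichever of $A,A^c$ has smaller mass, together with $T(z)1=1$. This gives
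$$|G(z)|+|G_J(z)|\lesssim1+\sqrt{\|\mu/\pi_1\|_\infty|A|_{\pi_1}}\lesssim e^{d/2}.$$
Since $\gamma\ge e^{-d}$ and $\kappa^2\ge d$, Lemma B.5 applies with $D=O(\kappa^2)$. Thus
$$|G'(0)-G_J'(0)|=|\psi'(0)|\lesssim\gamma\sqrt{\Lambda/d}\,\kappa^2\lesssim\gamma\sqrt d\,\Lambda^{11/2}.$$
Combining this with (12) proves the lemma. ∎

## C MISSING PROOFS IN SECTION 4

### C.1 Proof of Theorem 4.1

We may assume $H<\infty$.

**Step 1 Finite State Spaces.** Join the two schedules by $(\pi_ke^{za_k},c_ke^{zb_k})$, $0\le z\le\eta$, where $|b_k|\le1$. Let $G(z)$ be the final probability of $A$. Fix $z$ and take the schedule at $z$ as the base schedule. Its variation plus $\sum_k\|a_{k+1}-a_k\|_\infty$ is at most $V$. By Hölder's inequality, it satisfies the initial condition with the same $B$. After monotone normalization,
$$\|\mu/\pi_1\|_\infty\,\pi_K(\Omega)\le e^{B+2V}.$$

Take $\gamma=G(z)\vee\delta$ and $d=CH\log(e/\delta)$ with a large absolute $C$. By (1), $G'(z)$ is the sum of a conductance part and a mass part. After a common rescaling of the networks, Lemma B.1(i) bounds the conductance part by $O(\gamma\sqrt{d\log(e/\gamma)})$.

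For the mass part, divide the steps greedily into maximal intervals satisfying the hypothesis of Lemma B.6. Each interval except the last, together with the transition to the next interval, accounts for more than $r_0$ of the variation of the networks and directions. So there are at most $1+V/r_0\le d$ intervals. Each is tame for its first normalized mass. These masses, followed by $\pi_K$, satisfy the hypotheses of Lemma B.3. The mass part is therefore $O(\gamma\sqrt d\log^{13/2}(ed/\gamma))$, and
$$|G'(z)|\lesssim\big(G(z)\vee\delta\big)\sqrt H\log^7(eH/\delta).$$
Integrating the derivative of $\log(G\vee\delta)$ proves the first claim. Taking $\delta=1$ and integrating $G'$ proves the second.

**Step 2 General State Spaces.** Choose increasing finite partitions that generate the Borel $\sigma$-field and have $A$ as a union of cells. Discard null cells, and define finite networks by the masses of cells and the conductances between distinct cells. Laziness and the initial condition are preserved, and distances do not increase.

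The $k$-th increment of the new mass direction is at most $\|a_{k+1}-a_k\|_\infty+\operatorname{dist}(\pi_k,\pi_{k+1})$. To verify this on a cell $O$, put $\Delta=\log(d\pi_{k+1}/d\pi_k)$. The mixed derivative in $(x,y)$ of $\log\int_Oe^{xa_k+y\Delta}d\pi_k$ is a covariance, bounded by $\|\Delta\|_\infty$. Integrating over $[0,\eta]\times[0,1]$ gives the second term, and replacing $a_k$ by $a_{k+1}$ gives the first. Thus $V$ at most doubles.

The finite chain is obtained from the original one by resampling the state within its cell, according to $\pi_k$, before step $k$. On densities this is a conditional expectation, which converges strongly to the identity in $L^1(\pi_k)$. By induction on $k$, the final probability of $A$ converges to that of the original chain. Both bounds pass to the limit. ∎

## D MISSING PROOFS IN SECTION 5

### D.1 Proof of Theorem 5.1

Step $k$ of annealing is the kernel of the network
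$$\pi_k=e^{-\beta_kF}\nu,\qquad c_k(dx,dy)=\tfrac12e^{-\beta_k(F(x)\vee F(y))}\nu(dx)Q_k(x,dy).$$
Theorem 4.1 applies with $\eta=\beta s$ and $B=\beta$. Each schedule has variation at most $2\sum_k|\beta_{k+1}-\beta_k|+J$. The directions $a_k=\beta_k(F-F')/(\beta s)$ have total variation at most $\sum_k|\beta_{k+1}-\beta_k|$. This proves the discrete statement.

For the diffusion, we follow Gelfand and Mitter (1991). First suppose that the schedule is smooth and the objectives are smooth with bounded derivatives. Use the proposal
$$y=e^{-\lambda\theta}x+\sqrt{(1-e^{-2\lambda\theta})/\lambda}\;\xi,\qquad\xi\sim\mathcal N(0,I),$$
which is reversible for $\mathcal N(0,\lambda^{-1}I)$. Let each step last time $\theta/2$. Since $\mathbb E[\xi\langle a,\xi\rangle_+]=a/2$, an increment has mean $-\frac\theta2(\lambda x+\beta_t\nabla F(x))+o(\theta)$ and covariance $\theta I+o(\theta)$. Its third absolute moment is $O(\theta^{3/2})$, and these estimates are locally uniform. The chain therefore converges weakly to the stated diffusion (Stroock and Varadhan, 1979, Section 11.2).

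Our inequalities extend from events to $[0,1]$-valued functions by integration over level sets, so they survive weak limits. In the general case, mollify the objectives and the schedule. This preserves their ranges and increases neither $s$ nor the variation. The drift differences are bounded and tend to zero almost everywhere. By Girsanov's theorem, the laws converge in total variation. ∎

### D.2 Proof of Theorem 5.2

Let $r=\lfloor\beta/2\rfloor$. The states are the vertices of $\{0,1\}^r$ and the midpoints of its edges. From a vertex, propose each adjacent midpoint with probability $\theta<1/r$, and otherwise stay. From a midpoint, propose a uniformly chosen endpoint. This proposal is reversible for the law $\nu$ giving relative weight $1$ to vertices and $2\theta$ to midpoints.

An example is a bit $z$. A vertex $x$ has loss $|x|/\beta$, where $|x|$ is its Hamming weight. The midpoint between $x$ and $y$ has loss $(|x|\vee|y|)/\beta+z/2$. All losses lie in $[0,1]$.

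Run $\lfloor4/\theta\rfloor$ steps on a dataset with mean $\bar z$, and put $\varrho=e^{-\beta\bar z/2}$. A visit to a midpoint lasts two steps on average and ends at either endpoint with equal probability. As $\theta\to0$, the output therefore converges to the time-one state of a chain with independent coordinates. Each starts uniformly, moves from $1$ to $0$ at rate $\varrho$, and moves from $0$ to $1$ at rate $\varrho/e$. Its final mean is
$$\frac1{1+e}+\Big(\frac12-\frac1{1+e}\Big)e^{-(1+1/e)\varrho}.$$
For $\bar z=0$ and $\bar z=1/n$, these means lie in $[1/4,1/2]$ and differ by $\Delta\gtrsim\min\{1,\beta/n\}$. The corresponding binomial laws are at total variation distance $\gtrsim\min\{1,\Delta\sqrt r\}$. A sufficiently small $\theta$ proves the claim. ∎

## E MISSING PROOFS IN SECTION 6

### E.1 Proof of Theorem 6.1

Let $R(w)$ be the population version of $\hat R(w)$. Theorems 4.1 and 5.1 of Chen and Marchand (2023) give
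$$R_{\mathcal T}\le R_{\mathcal S^\alpha}+\mathbf W_1(\tilde{\mathcal T}_u,\tilde{\mathcal S}^\alpha_u),\qquad R_{\mathcal T}\le\mathbf W_1(\tilde{\mathcal T}_{u,v},\tilde{\mathcal S}^\alpha_u)+R^\circ.$$
Hence $R_{\mathcal T}\le R+(1-\tau)R^\circ$, and it remains to bound $\mathbb E[R(W)-\hat R(W)]$.

Enumerate all examples as $Z_j$. Let $s_j$ be $\bar\alpha_i/m_i$ for an example from source $i$, $\tau/m_t$ for a labeled target example, and $(1-\tau)/m_t'$ for an unlabeled one. Then $\sum_js_j^2=\sigma^2$. By Assumption 1, $F=\hat R/2$ takes values in $[0,1]$, and replacing $Z_j$ changes it by at most $s_j$.

For each $w$, take $[0,1]$-valued Kantorovich potentials for the two population distances. Up to an arbitrarily small error, they can be chosen measurably from a countable family. They are also feasible for the empirical distances. Therefore
$$R(w)-\hat R(w)\le\sum_j\psi_j(w,Z_j),$$
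where each $\psi_j(w,\cdot)$ has mean zero and a range of length at most $2s_j$.

Let $W^{(j)}$ be the output after replacing $Z_j$ by an independent copy. Since $\mathbb E\psi_j(W^{(j)},Z_j)=0$, Theorem 5.1 gives
$$\mathbb E\psi_j(W,Z_j)\lesssim s_j^2\beta\sqrt H\log^7(eH).$$
Summing over $j$ proves the second bound in the minimum.

For the first bound, the measure $e^{\beta_k(1-F)}\nu$ is invariant for step $k$, dominates $\nu$, and increases with $k$. By induction, the law of $W$ given the data is at most $e^\beta\nu$. Thus $I(W;(Z_j)_j)\le\beta$. For each fixed $w$, Hoeffding's lemma shows that $\sum_j\psi_j(w,Z_j)$ is $\sigma$-sub-Gaussian. The inequality of Xu and Raginsky (2017) then bounds its expectation at $W$ by $\sigma\sqrt{2I(W;(Z_j)_j)}\le\sigma\sqrt{2\beta}$. ∎
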